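\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}

\title{The Performance Guarantee of Stochastic Sensor Scheduling\\ via One Concavity Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li and Elia that, when one sensor is shared among $N$ linear systems, the optimal cost of stochastic scheduling bounds the optimal cost of deterministic scheduling from above. We first use concavity of the Riccati map to place the trace of the error covariance between two stationary sequences whose means are arbitrarily close. The theorem then follows from Birkhoff's ergodic theorem, with no use of filter stability theory and no assumption that the system matrices are invertible. We next apply the same inequality to the modified algebraic Riccati equation and obtain a self-contained proof that the relaxed scheduling problem is solved by bisection and linear matrix inequalities. Finally, we extend the bound to singular process noise, which covers targets with delayed measurements.
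\end{abstract}

\section{Introduction}
We consider a single sensor that tracks $N$ independent targets and can measure one of them per time step. A camera that must turn toward one vehicle at a time is a typical example. A visiting sequence is judged by the long-run average estimate error of the worst-tracked target. The best sequence is hard to find, so one may instead draw the target at random from a fixed distribution at every step, and optimize that distribution.

Li and Elia \cite[Theorem 1]{LE} justify this strategy by showing that, for invertible system matrices, the optimal limiting expected error is almost surely an upper bound on the optimal deterministic cost. The substance of the theorem is that the time average along one random schedule is controlled by a limit of expectations. The difficulty is that the error covariance starts from a prescribed matrix and is therefore not stationary.

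\subsection{Related Work and Contributions of This Paper}
Stochastic sensor selection was introduced in \cite{Gupta}, and the expected covariance under Bernoulli observations was analyzed in \cite{Sinopoli}. The proof in \cite{LE} cites two results. The first is Bougerol's theorem \cite{Bougerol}, which uses contraction properties of Riccati maps in a Riemannian metric to produce a stationary solution that attracts the others. The second is \cite[Theorem 1]{Mo11}, which starts from Bougerol's theorem and bounds the mean of that solution by truncation. Invertibility enters through these results.

There are other ways to show that the initial covariance is forgotten. The closest to ours is that of Kar, Sinopoli and Moura \cite{Kar}. They deduce from monotonicity, concavity and positive definite process noise that the recursion is an order-preserving, strongly sublinear random dynamical system. A limit set dichotomy theorem then gives a unique attracting invariant law, without invertibility. For deterministic schedules with bounded covariance, \cite{Zhao} proves exponential forgetting by estimating derivatives of composed Riccati maps. Independence of the average cost from the initial covariance is also proved in \cite{Mo14}. Citing a result of this kind would only move the difficulty elsewhere, and we use none of them.

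Our ingredients are classical. Monotonicity and concavity of the Riccati map are in \cite{Sinopoli}. Starting a monotone recursion from zero in the remote past is Loynes' construction \cite{Loynes}. The use of concavity to obtain uniqueness for monotone maps goes back at least to Krasnosel'skii \cite{Kras}. The observation we add is the following. A filter started from the process noise covariance $Q$ is a filter started from zero one step earlier, and by concavity these two filters control a filter started anywhere. Thus no separate forgetting theorem is needed. The contributions are:
\begin{enumerate}
\item A proof of the performance guarantee, consisting of Lemma \ref{lem:basic} and the proof of Theorem \ref{thm:main}, whose only cited ingredient is Birkhoff's theorem. The rest of the paper is not needed for it.
\item A proof, from the same lemma, of the bisection result in \cite[Section 3]{LE}, including the facts on the Riccati equation that are quoted there from \cite{Sinopoli}.
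\item An extension of the guarantee to the delayed-measurement model of \cite[Section 4.3]{LE}, where it was left in doubt.
\end{enumerate}

\subsection{Notations and Organization}
We write $A'$ for the transpose of $A$ and $S_+$ for the cone of positive semidefinite matrices. Monotonicity and concavity of maps on $S_+$ refer to the semidefinite order $\preceq$. The $k$-th iterate of $g$ is $g^{(k)}$, and $\inf\emptyset=\infty$. We use Birkhoff's theorem in the following form \cite{Durrett}: if $\xi=\{\xi[j]\}_{j\in\mathbb Z}$ is i.i.d.\ and $\varphi$ is measurable with $\E|\varphi(\xi)|<\infty$, then $\frac1T\sum_{k=1}^T\varphi(\xi[\,\cdot+k])\to\E\varphi(\xi)$ almost surely.

Section 2 sets up the problem and proves the guarantee. Section 3 treats the relaxed problem, and Section 4 treats singular process noise. One technical lemma for Section 3 is proved in the Appendix.

\section{Sensor Scheduling Problem Setup}
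For $i=1,\dots,N$, target $i$ and its measurement obey
\[
x_i[k+1]=A_ix_i[k]+w_i[k],\qquad \tilde y_i[k]=\xi_i[k]\,(C_ix_i[k]+v_i[k]).
\]
The initial states and noises are independent zero-mean Gaussian vectors, and $w_i[k]$, $v_i[k]$ have covariances $Q_i\succ0$, $R_i\succ0$. A schedule is a choice of $\xi_i[k]\in\{0,1\}$ with $\sum_i\xi_i[k]=1$ for each $k$. Whenever a single target is under discussion we omit the subscript $i$. For $q\in[0,1]$ and $X\in S_+$, put
\begin{equation}\label{eq:g}
g_q(X)=AXA'+Q-qAXC'(CXC'+R)^{-1}CXA'.
\end{equation}
Note that $g_q(0)=Q$, and that $g_q(X)$ is affine and nonincreasing in $q$. The prediction error covariance of the Kalman filter satisfies
\begin{equation}\label{eq:P}
P[k+1]=g_{\xi[k]}(P[k]),
\end{equation}
where $P[0]\in S_+$ is arbitrary and fixed.

\medskip\noindent\textbf{Deterministic Scheduling Problem:}
\begin{equation}\label{eq:det}
\mu_d=\inf_{\text{schedules}}\ \max_i\ \limsup_{T\to\infty}\frac1T\sum_{k=1}^T\Tr P_i[k].
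\end{equation}

The next lemma contains all that we need about the Riccati map. Its first part is standard \cite{Sinopoli}, and we include the proof.

\begin{lem}\label{lem:basic}
Let $F$ be a finite composition of maps $g_q$, with possibly different values of $q\in[0,1]$. Then $F:S_+\to S_+$ is monotone and concave. Consequently, if $c\ge1$ and $0\preceq P\preceq cW$, then
\begin{equation}\label{eq:key}
F(0)\preceq F(P)\preceq cF(W)-(c-1)F(0).
\end{equation}
\end{lem}

\begin{proof}
Let
\begin{equation}\label{eq:Phi}
\Phi_q(K,X)=(1-q)AXA'+q(A+KC)X(A+KC)'+qKRK'+Q.
\end{equation}
With $K_X=-AXC'(CXC'+R)^{-1}$, completing the square gives
\[
\Phi_q(K,X)=g_q(X)+q(K-K_X)(CXC'+R)(K-K_X)'.
\]
Hence $g_q(X)=\Phi_q(K_X,X)\preceq\Phi_q(K,X)$ for all $K$. So $g_q$ is an attained minimum of monotone affine maps from $S_+$ to $S_+$, and is therefore monotone and concave. A composition of monotone concave maps is again monotone and concave. Finally,
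\[
F(W)\succeq\tfrac1cF(cW)+\bigl(1-\tfrac1c\bigr)F(0)
\quad\text{and}\quad F(0)\preceq F(P)\preceq F(cW),
\]
which together give \eqref{eq:key}.
\end{proof}

\subsection{Problem Formulation: Stochastic Scheduling Strategy}
Now draw the observed target independently at each time, choosing target $i$ with probability $q_i$. Each sequence $\{\xi_i[k]\}_k$ is then i.i.d.\ Bernoulli with mean $q_i$. Let $\Delta$ be the set of probability vectors $(q_1,\dots,q_N)$.

\medskip\noindent\textbf{Stochastic Scheduling Problem:}
\begin{equation}\label{eq:sto}
\mu_s=\min_{\Delta}\ \max_i\ J_i(q_i),\qquad J_i(q_i)=\lim_{k\to\infty}\Tr\E P_i[k].
\end{equation}

The following statement contains \cite[Theorem 1]{LE}. It assumes neither invertibility nor detectability.

\begin{thm}\label{thm:main}
For every distribution in $\Delta$ and every $i$, the limit $J_i(q_i)$ exists in $[0,\infty]$, does not depend on $P_i[0]$, and satisfies
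\begin{equation}\label{eq:lln}
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\Tr P_i[k]=J_i(q_i)\qquad\text{almost surely.}
\end{equation}
The minimum in \eqref{eq:sto} is attained, and almost every schedule drawn from a minimizer has cost $\mu_s$ in \eqref{eq:det}. In particular, $\mu_d\le\mu_s$.
\end{thm}

\begin{proof}
Fix a target, extend $\xi[k]$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and write $f_k=g_{\xi[k]}$. For $m\ge1$, let
\[
u_m[k]=\Tr\bigl(f_{k-1}\circ\cdots\circ f_{k-m}(0)\bigr)
\]
be the error at time $k$ of a filter started from zero $m$ steps earlier. It takes finitely many values. Since $f_{k-m-1}(0)\succeq0$ and the maps are monotone, $u_m[k]$ increases with $m$ to a limit $u_\infty[k]\le\infty$. The means $a_m=\E u_m[k]$ do not depend on $k$, and $a_m\uparrow a_\infty=\E u_\infty[k]$ by monotone convergence.

Choose $c\ge1$ with $P[0]\preceq cQ$, and take $F=f_{k-1}\circ\cdots\circ f_0$. Then $F(P[0])=P[k]$ and $\Tr F(0)=u_k[k]$. Because $Q=f_{-1}(0)$, we also have $\Tr F(Q)=u_{k+1}[k]$. Thus \eqref{eq:key} with $W=Q$ yields
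\begin{equation}\label{eq:sandwich}
u_m[k]\ \le\ \Tr P[k]\ \le\ c\,u_\infty[k]-(c-1)\,u_m[k]\qquad\text{for all }k\ge m.
\end{equation}

Suppose $a_\infty<\infty$. Taking expectations in \eqref{eq:sandwich} shows that the lower and upper limits of $\Tr\E P[k]$ lie in the interval
\[
\bigl[\,a_m,\ c\,a_\infty-(c-1)a_m\,\bigr].
\]
Each bound in \eqref{eq:sandwich} is a fixed integrable function of $\xi[\,\cdot+k]$. By Birkhoff's theorem, the lower and upper limits of $\frac1T\sum_{k=1}^T\Tr P[k]$ lie almost surely in the same interval. As $m\to\infty$ the interval shrinks to the point $a_\infty$, which does not involve $P[0]$. This proves $J(q)=a_\infty$ and \eqref{eq:lln}. If $a_\infty=\infty$, the lower bound in \eqref{eq:sandwich} alone gives the same conclusions.

Each $a_m$ is a polynomial in $q$, so $J=\sup_m a_m$ is lower semicontinuous and the minimum in \eqref{eq:sto} is attained. Draw a schedule from a minimizer. Almost surely \eqref{eq:lln} holds for all $N$ targets, and then the cost of the schedule is $\mu_s$.
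\end{proof}

\begin{rem}
In \cite{LE} the stochastic cost is written as $\Tr\lim_k\E P[k]$. When $J(q)<\infty$, this matrix limit exists and gives the same number. Indeed, the matrices $M_k=\E[f_{-1}\circ\cdots\circ f_{-k}(0)]$ increase and have bounded traces $a_k$, while $\E P[k]-M_k$ is positive semidefinite with trace tending to zero.
\end{rem}

\subsection{Relaxation}
To obtain a computable bound, \cite{LE} replaces the limiting expected covariance by the solution of the modified algebraic Riccati equation (MARE) $X=g_q(X)$. The convergence statement below is due to \cite{Sinopoli}, and the monotonicity in $q$ to \cite{LE}. Both follow directly from Lemma \ref{lem:basic}.

\begin{lem}\label{lem:mare}
Suppose $g_q(Z)\preceq Z$ for some $Z\in S_+$. Then the MARE has a unique solution $X(q)\in S_+$. It satisfies $Q\preceq X(q)\preceq g_q(Z)$, and $g_q^{(k)}(P)\to X(q)$ for every $P\in S_+$. For $q\le p\le1$, the solution $X(p)$ exists and $X(p)\preceq X(q)$.
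\end{lem}

\begin{proof}
The matrices $X_k=g_q^{(k)}(0)$, $k\ge1$, increase from $Q$ and are bounded by $g_q(Z)$. So they converge to a fixed point $X(q)$. If $P\preceq cQ$ with $c\ge1$, then \eqref{eq:key} reads
\[
X_k\preceq g_q^{(k)}(P)\preceq cX_{k+1}-(c-1)X_k.
\]
Hence $g_q^{(k)}(P)\to X(q)$, which also gives uniqueness. For $p\ge q$ we have $g_p(X(q))\preceq X(q)$, so what has just been proved applies to $p$ with $Z=X(q)$.
\end{proof}

Set $h(q)=\Tr X(q)$ if the MARE has a solution in $S_+$, and $h(q)=\infty$ otherwise. By Lemma \ref{lem:mare}, $h$ is nonincreasing. Let $q^c=\inf\{q\in[0,1]:h(q)<\infty\}$. Until the end of Section 3 we assume, as \cite{LE} does, that $\sum_iq_i^c<1$. The relaxed problem is
\begin{equation}\label{eq:op}
\text{OP}:\qquad\gamma^{opt}=\inf\Bigl\{\max_ih_i(q_i)\ :\ \textstyle\sum_iq_i=1,\ \ q_i^c<q_i\le1\Bigr\}.
\end{equation}

\begin{cor}
OP is quasi-convex, and $\mu_d\le\mu_s\le\gamma^{opt}<\infty$.
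\end{cor}

\begin{proof}
The feasible set is nonempty and convex, and the cost is finite on it. Each $h_i$ is monotone, so the sublevel sets of the cost are convex. Since $\xi[k]$ is independent of $P[k]$, concavity gives $\E P[k+1]=\E g_q(P[k])\preceq g_q(\E P[k])$. Hence $\E P[k]\preceq g_q^{(k)}(P[0])$, and $J(q)\le h(q)$ by Lemma \ref{lem:mare}. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Minimization of the Maximal Estimate Error}
In this section we recover the result of \cite{LE} that OP splits into $N$ scalar problems, each solved by bisection with linear matrix inequality (LMI) tests. For fixed $q\in[0,1]$ and $\gamma>0$, the LMIs of \cite{LE}, in a matrix $H$ and symmetric matrices $G,Y$, are
\begin{equation}\label{eq:lmi}
\Tr Y\le\gamma,\qquad
\begin{bmatrix}Y&I\\I&G\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}G&B\\B'&\Diag(G,G,R^{-1},Q^{-1})\end{bmatrix}\succ0,
\end{equation}
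where $B=\begin{bmatrix}\sqrt{1-q}\,GA&\ \sqrt q\,(GA+HC)&\ \sqrt q\,H&\ G\end{bmatrix}$. The next proof uses the change of variables and the scaling argument of \cite{LE}, with the scale factor chosen to respect the trace bound.

\begin{lem}\label{lem:lmi}
The system \eqref{eq:lmi} is feasible if and only if $h(q)<\gamma$.
\end{lem}

\begin{proof}
The last LMI forces $G\succ0$. Put $Z=G^{-1}$ and $K=ZH$. By Schur complements, \eqref{eq:lmi} is equivalent to
\[
\Tr Y\le\gamma,\qquad Y\succeq Z\succ0,\qquad Z\succ\Phi_q(K,Z).
\]
If these hold, then $g_q(Z)\prec Z$, and Lemma \ref{lem:mare} gives $h(q)<\Tr Z\le\gamma$. Conversely, let $h(q)<\gamma$, and put $X=X(q)$ and $t=\gamma/h(q)>1$. Then $Y=Z=tX$ and $K=K_X$ satisfy the conditions, because
\[
tX-\Phi_q(K_X,tX)=(t-1)(Q+qK_XRK_X')\succ0.\qedhere
\]
\end{proof}

The following lemma serves only to handle endpoints and ties.

\begin{lem}\label{lem:cont}
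The function $h:[0,1]\to(0,\infty]$ is continuous. Either it is constant, or it is strictly decreasing on the set where it is finite.
\end{lem}

\begin{proof}
This is proved in the Appendix.
\end{proof}

Define the $N$ subproblems and their total value by
\begin{equation}\label{eq:sub}
q_i^{opt}(\gamma)=\inf\{q\in(q_i^c,1]:h_i(q)\le\gamma\},\qquad
\mu(\gamma)=\sum_{i=1}^Nq_i^{opt}(\gamma).
\end{equation}

\begin{thm}\label{thm:bisect}
OP is solved by an outer bisection on $\gamma$ and $N$ independent inner bisections on $q_i$, in the following sense.
\begin{enumerate}
\item We have $\mu(\gamma)\le1$ if and only if $\gamma\ge\gamma^{opt}$. In that case, every distribution with $q_i\ge q_i^{opt}(\gamma)$ for all $i$ satisfies $\max_ih_i(q_i)\le\gamma$.
\item If $\mu(\gamma)=1$, then $\gamma=\gamma^{opt}$. The converse holds when no $h_i$ is constant.
\item For $\gamma>h_i(1)$, the values of $q$ at which \eqref{eq:lmi} is feasible for target $i$ form an interval with endpoints $q_i^{opt}(\gamma)$ and $1$. For $\gamma<h_i(1)$, both the LMIs and the $i$-th subproblem are infeasible.
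\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:cont}, the cost $\max_ih_i(q_i)$ has a minimizer $q^*$ on $\Delta$. Its cost is finite, so $q_i^*\ge q_i^c$ for all $i$. The open segment from $q^*$ to any feasible point of OP is feasible for OP. By continuity, the cost of $q^*$ is therefore $\gamma^{opt}$. Since $h_i$ is continuous and nonincreasing and $q_i^c<1$, we also have
\begin{equation}\label{eq:level}
\{q\in[0,1]:h_i(q)\le\gamma\}=[\,q_i^{opt}(\gamma),1\,],
\end{equation}
where the right side is empty if $q_i^{opt}(\gamma)=\infty$.

(1) By \eqref{eq:level}, a point of $\Delta$ has cost at most $\gamma$ exactly when $q_i\ge q_i^{opt}(\gamma)$ for all $i$. Such a point exists exactly when $\mu(\gamma)\le1$.

(2) If $\gamma>\gamma^{opt}$, a positive coordinate of $q^*$ can be lowered slightly while all $h_i$ stay below $\gamma$. Thus $\mu(\gamma)<1$, which with (1) proves the first claim. If $\mu(\gamma^{opt})<1$, some point of $\Delta$ has $q_i>q_i^{opt}(\gamma^{opt})$ for all $i$. When no $h_i$ is constant, its cost is below $\gamma^{opt}$ by Lemma \ref{lem:cont}, a contradiction.

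(3) By Lemma \ref{lem:lmi}, the LMIs are feasible exactly on the interval $\{h_i<\gamma\}$. For $\gamma>h_i(1)$ this interval contains $1$, and by Lemma \ref{lem:cont} it differs from \eqref{eq:level} in at most one point. For $\gamma<h_i(1)$ both sets are empty.
\end{proof}

\begin{rem}
The two qualifications in Theorem \ref{thm:bisect} are not stated in \cite{LE}, but they are necessary. If every $A_i=0$, then $h_i\equiv\Tr Q_i$ and $\mu(\gamma^{opt})=0$. At the single level $\gamma=h_i(1)$ the strict LMIs are infeasible, while $q_i^{opt}(\gamma)$ equals $0$ if $h_i$ is constant and $1$ otherwise. Neither case changes the limit of the outer bisection, which tests $\mu(\gamma)\le1$, because $h_i(1)\le\gamma^{opt}$. That test couples the targets only through one sum, which is the basis of the distributed algorithm in \cite{LE}.
\end{rem}

\section{Extensions and Special Cases}
\subsection{Singular Process Noise}
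Positive definiteness of $Q$ was used in Theorem \ref{thm:main} only to choose $c$. It can be relaxed by going back several steps instead of one.

\begin{thm}\label{thm:sing}
Theorem \ref{thm:main} remains true if $Q_i\succeq0$ and each pair $(A_i,Q_i^{1/2})$ is controllable.
\end{thm}

\begin{proof}
Let $n$ be the state dimension and $W=g_1^{(n)}(0)$. Since $g_1(X)=\Phi_1(K_X,X)$ and $R\succ0$, the equation $v'g_1(X)v=0$ forces $Qv=0$ and $K_X'v=0$, and then $(A'v)'X(A'v)=0$. Applying this $n$ times, we see that $v'Wv=0$ forces $Q(A')^jv=0$ for $0\le j<n$. Hence $W\succ0$ by controllability.

Choose $c\ge1$ with $P[0]\preceq cW$, and keep the notation of the proof of Theorem \ref{thm:main}. Since $g_1(X)\preceq f_j(X)$ for all $j$ and $X$, we have $W\preceq f_{-1}\circ\cdots\circ f_{-n}(0)$. Therefore $\Tr F(W)\le u_{k+n}[k]\le u_\infty[k]$. Lemma \ref{lem:basic} does not use $Q\succ0$, so \eqref{eq:sandwich} holds again, and the rest of the proof is unchanged.
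\end{proof}

\subsection{Delayed Measurements}
Consider a scalar target $x[k+1]=ax[k]+w[k]$ with noise variance $\sigma^2>0$, measured with a delay of $d\ge1$ steps as in \cite[Section 4.3]{LE}. The augmented state $(x[k-d],\dots,x[k])'$ has a singular system matrix $A$, so the theorem of \cite{LE} does not apply. Its noise covariance is $\sigma^2ee'$, where $e$ is the last coordinate vector. The matrix $[A^de,\dots,Ae,e]$ is triangular with unit diagonal, so $(A,e)$ is controllable. By Theorem \ref{thm:sing}, the bound $\mu_d\le\mu_s$ holds for such targets.

\section{Conclusion}
We have proved the performance guarantee of stochastic sensor scheduling by comparing the Kalman filter with filters started from zero in the past. One concavity inequality makes the comparison two-sided, and Birkhoff's theorem then identifies the time-averaged error with the limiting expected error. The same inequality gives convergence of the MARE iteration, on which the bisection method rests, and it extends the guarantee to singular process noise.

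\section{Appendix}
\emph{A. Proof of Lemma \ref{lem:cont}}

\medskip\noindent
If the increasing sequence $g_q^{(k)}(0)$ is bounded, its limit solves the MARE. Together with Lemma \ref{lem:mare}, this gives $h(q)=\sup_k\Tr g_q^{(k)}(0)$ for all $q\in[0,1]$. As a supremum of continuous functions, $h$ is lower semicontinuous. In \eqref{eq:lmi} the parameter $q$ appears only in the strict inequality, so $\{h<\gamma\}$ is open in $[0,1]$ by Lemma \ref{lem:lmi}. Thus $h$ is also upper semicontinuous.

Suppose $h(q)=h(p)<\infty$ with $q<p$. The matrix $X(q)-X(p)$ is positive semidefinite with zero trace, so $X(q)=X(p)=:X$. The affine function $s\mapsto g_s(X)$ equals $X$ at $s=q$ and at $s=p$, hence for all $s\in[0,1]$. By uniqueness, $h$ is constant.\qed

\end{document}
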